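# A KNOCKOUT PROOF OF THE SHARP BOUNDS ON PERFECT RETRIEVAL IN THE HOPFIELD MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Bovier's theorem that a given pattern of the Hopfield model ceases to be a fixed point when the number of patterns passes $N/(2\ln N)$. An unstable site is found as the winner of a knockout tournament in which each round is decided by a fresh block of patterns. The analysis uses only Markov's inequality and the central limit theorem in a fixed dimension, with no rate of convergence. It also gives the threshold for one-step retrieval, and the threshold $N/(4\ln N)$ for the simultaneous stability of all patterns.

**Keywords:** Hopfield model, storage capacity, fixed points, knockout tournament, central limit theorem

## 1. Introduction

A Hopfield network [Ho] with $N$ sites stores $M$ random patterns, and one would like these to be fixed points of its dynamics. The signal-to-noise heuristic of Weisbuch and Fogelman-Soulié [WF] predicts that this is possible up to $M$ of order $N/\ln N$. McEliece, Posner, Rodemich and Venkatesh [MPRV] obtained the critical values $N/(2\ln N)$ for one pattern and $N/(4\ln N)$ for all patterns, working with a precisely prescribed scaling of $M$. Stability below these values follows from a union bound (see [P], and [G, LV] for recent results on other fixed points and related models). Instability above them is harder, because the errors at different sites are dependent.

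Bovier [B] proved instability of a given pattern above $N/(2\ln N)$, building on an idea of Loukianova [Lou]. He conditions on the overlaps between patterns and decouples the sites by the theory of negative association [JP]. He then restricts to typical overlaps, and bounds the conditional probability of an error from below by tilting the measure and expanding the tilted mean and variance. Another possible route is a Gaussian approximation in growing dimension, such as [CCK], but that moves the difficulty into a much deeper theorem.

The proof in this note uses none of these tools. We split the patterns into about $\log_d N$ blocks, where $d$ is a large constant, and let the sites compete in groups of $d$. Each round uses one block, and in each group the site harmed most by that block advances. A match involves only $d$ sites, so the ordinary central limit theorem describes it. The harm done to the champion adds up over the rounds and produces the sharp constant. The only tail probability we ever bound from below is that of a standard Gaussian.

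The ingredients have precedents. De Acosta [A] obtains moderate deviation lower bounds from the central limit theorem by cutting a sum into blocks. Taking a Gaussian limit in dimension $d$ and then letting $d$ grow is standard in the theory of prediction [CB]. Greedy selection, one block at a time, is familiar from branching random walks and random energy models [AM], and knockout rounds with fresh scores serve a different purpose in [D]. We have not seen these ideas combined as they are here.

Let $\xi_i^\mu$ be independent uniform signs. The local field of a configuration $\sigma\in\{-1,1\}^N$ at site $i$ is

$$h_i(\sigma)=\sum_{j\neq i}\sum_{\mu=1}^M\xi_i^\mu\xi_j^\mu\sigma_j. \tag{1.1}$$

The map $T_i$ replaces $\sigma_i$ by $\operatorname{sign}h_i(\sigma)$, and $T$ makes this replacement at all sites at once. Thus $\sigma$ is fixed by every $T_i$ exactly when $T\sigma=\sigma$. The convention for $\operatorname{sign}0$ will not matter. Throughout, $M=M(N)$ and $N\to\infty$.

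**Theorem 1** (Bovier [B])**:** *Let $\gamma>0$, and let $\nu$ be the index of any pattern.*

*(i) If $\limsup\frac{(2+\gamma)M\ln N}{N}\le1$, then*

$$\mathbb P[T\xi^\nu\neq\xi^\nu]\le N^{-\gamma/2+o(1)}. \tag{1.2}$$

*(ii) If $\liminf\frac{(2-\gamma)M\ln N}{N}\ge1$, then for every $K>0$,*

$$\mathbb P[T\xi^\nu=\xi^\nu]=O(N^{-K}). \tag{1.3}$$

**Remark:** Taking $K=2$ and applying the Borel–Cantelli lemma gives the almost sure statement (ii′) of [B]: under the hypothesis of (ii), $\xi^\nu$ is a fixed point for only finitely many $N$. The estimates in [B] are carried out for $M/N\to0$. Ours need no upper restriction on $M$.

The same proof decides when a corrupted pattern is restored in one step. Let $\sigma$ be uniform and independent of the patterns. Write $\mathbb P^\rho$ for the law conditioned on $\sum_i\xi_i^1\sigma_i=N\rho_N$, where $\rho_N\to\rho$ is any sequence for which this event is nonempty.

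**Theorem 2** (Bovier [B])**:** *Let $\gamma>0$ and $\rho\in(0,1]$.*

*(i) If $\limsup\frac{(2+\gamma)M\ln N}{\rho^2N}\le1$, then $\mathbb P^\rho[T\sigma\neq\xi^1]\le N^{-\gamma/2+o(1)}$.*

*(ii) If $\liminf\frac{(2-\gamma)M\ln N}{\rho^2N}\ge1$, then $\mathbb P^\rho[T\sigma=\xi^1]=O(N^{-K})$ for every $K>0$.*

Part (i) goes back to Komlós and Paturi [KP].

Finally, the tournament can be played among pairs consisting of a site and a pattern. This gives the converse for simultaneous stability, which is left unproved in the remark following Theorem 1 of [B].

**Theorem 3:** *Let $\gamma>0$. If $\liminf\frac{(4-\gamma)M\ln N}{N}\ge1$, then for every $K>0$,*

$$\mathbb P[T\xi^\nu=\xi^\nu\text{ for all }\nu\le M]=O(N^{-K}). \tag{1.4}$$

The constant $4$ is the one found in [MPRV]. It is sharp, as one sees by summing (1.2) over $\nu$.

## 2. Proofs of the theorems

All the work is in the proof of Theorem 1, and the other two proofs reuse its lemma. We quote two textbook facts [Bi, Sections 25, 27 and 29]. In both, the dimension $d$ is fixed.

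(a) *Central limit theorem.* For each $N$, let $V_1,\dots,V_b$ be i.i.d. centred vectors in $\mathbb R^d$. If $b\to\infty$, the covariance matrix tends to the identity and the fourth moments stay bounded, then $b^{-1/2}\sum_kV_k$ converges in law to a standard Gaussian vector.

(b) *Convergence of means.* If $X_N\to X$ in law in $\mathbb R^d$, the Borel function $F$ is almost surely continuous at $X$, and $\sup_N\mathbb EF(X_N)^2<\infty$, then $\mathbb EF(X_N)\to\mathbb EF(X)$.

**Proof of Theorem 1:** Condition on $\xi^\nu$, write $\sigma=\xi^\nu$, and set

$$Y_i^\mu=\frac1{\sqrt{N-1}}\sum_{j\neq i}\xi_i^\nu\sigma_j\,\xi_i^\mu\xi_j^\mu\quad(\mu\neq\nu),\qquad S_i=\sum_{\mu\neq\nu}Y_i^\mu. \tag{2.1}$$

The usual splitting into signal and noise reads

$$\frac{\xi_i^\nu h_i(\xi^\nu)}{\sqrt{N-1}}=\sqrt{N-1}+S_i. \tag{2.2}$$

The vectors $Y^\mu=(Y_i^\mu)_{i\le N}$ are i.i.d. Each coordinate is a normalized sum of $N-1$ independent uniform signs. Since $\cosh t\le e^{t^2/2}$, we have

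$$\mathbb EY_i^\mu=0,\qquad\mathbb E(Y_i^\mu)^2=1,\qquad\mathbb Ee^{tY_i^\mu}\le e^{t^2/2}\quad(t\in\mathbb R). \tag{2.3}$$

The products $\xi_i^\mu\xi_j^\mu$, indexed by unordered pairs $\{i,j\}$, are orthonormal. For $i\neq k$, the only pair occurring in both $Y_i^\mu$ and $Y_k^\mu$ is $\{i,k\}$. Hence

$$|\mathbb EY_i^\mu Y_k^\mu|=\frac1{N-1}. \tag{2.4}$$

Part (i) is the standard argument [P]. By the exponential Markov inequality, a sum $S$ of at most $m$ independent variables obeying (2.3) satisfies

$$\mathbb P[\pm S\ge u]\le e^{-u^2/(2m)}\qquad(u>0). \tag{2.5}$$

So (2.2) gives $\mathbb P[T\xi^\nu\neq\xi^\nu]\le Ne^{-(N-1)/(2M)}\le N^{-\gamma/2+o(1)}$.

For part (ii) we must find a site with $S_i<-\sqrt{N-1}$. The following lemma provides one.

**Lemma 2.1:** *For each $N$, let $Y^1,\dots,Y^m$ be i.i.d. vectors in $\mathbb R^n$ whose coordinates satisfy (2.3), and put $S_i=\sum_\mu Y_i^\mu$. Suppose that, as $N\to\infty$,*

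$$n\to\infty,\qquad\frac m{\ln n}\to\infty,\qquad\max_{i\neq k}|\mathbb EY_i^1Y_k^1|\to0.$$

*Then for all $0<c<2$ and $K>0$, the event $\mathcal E=\{\min_iS_i\ge-\sqrt{cm\ln n}\}$ has probability $O(n^{-K})$.*

**Proof:** We first choose the group size $d$. Let $g_1,\dots,g_d$ be independent standard Gaussians, with density $\varphi$, and put

$$\theta=1+\sqrt{c\ln d},\qquad\lambda=(K+1)\ln d,\qquad f(z)=e^{\lambda(\theta+z)}.$$

Split according to whether $\min_jg_j\le-\theta-1$. Using $\mathbb P[g_1\le-\theta-1]\ge\varphi(\theta+2)$, we get

$$\begin{aligned}\mathbb Ef(\min_jg_j)&\le e^{-\lambda}+\mathbb Ef(g_1)\;\mathbb P[g_2,\dots,g_d>-\theta-1]\\&\le d^{-K-1}+\exp\big(\lambda\theta+\lambda^2/2-(d-1)\varphi(\theta+2)\big).\end{aligned}$$

As $d\to\infty$, we have $\lambda\theta+\lambda^2/2=O(\ln^2d)$, whereas $(d-1)\varphi(\theta+2)=d^{1-c/2+o(1)}$. Since $c<2$, we can fix $d\ge2$, independently of $N$, such that

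$$\mathbb Ef(\min_jg_j)<d^{-K}. \tag{2.6}$$

Next we set up the tournament. Let $L=\lfloor\ln n/\ln d\rfloor$. Split $\{1,\dots,m\}$ into blocks $B_1,\dots,B_L$ whose sizes differ by at most one, so that $|B_l|\sim m/L\to\infty$. Define the independent vectors

$$Z^l=\sqrt{L/m}\,\sum_{\mu\in B_l}Y^\mu,\qquad l=1,\dots,L.$$

The players are the indices $1,\dots,d^L$. In round $l$, list the remaining players in increasing order and cut the list into groups of $d$. In each group the player with the smallest $Z_i^l$ advances, ties going to the smallest index. After $L$ rounds one champion remains. Let $W_i^l$ be the indicator that $i$ wins the first $l$ rounds, with $W_i^0=1$.

Since $(\ln n)/L\to\ln d$, for large $N$ the event $\mathcal E$ implies that every player satisfies

$$\sum_{l=1}^LZ_i^l=\sqrt{L/m}\,S_i\ge-\sqrt{cL\ln n}\ge-L\theta,$$

that is, $\prod_lf(Z_i^l)\ge1$. Markov's inequality, applied to the champion's product, gives

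$$\mathbb P[\mathcal E]\le\sum_{i=1}^{d^L}\mathbb E\Big[W_i^L\prod_{l=1}^Lf(Z_i^l)\Big]. \tag{2.7}$$

To bound the contribution of a single match, put

$$\kappa=\max_{l,A,i}\ \mathbb E\Big[f(Z_i^l)\,\mathbf 1\big\{Z_i^l=\min_{j\in A}Z_j^l\big\}\Big], \tag{2.8}$$

where $l\le L$, the set $A$ runs over deterministic sets of $d$ players, and $i\in A$. The groups of round $l$ are determined by $Z^1,\dots,Z^{l-1}$, and $Z^l$ is independent of these vectors. Therefore

$$\mathbb E\big[W_i^lf(Z_i^l)\,\big|\,Z^1,\dots,Z^{l-1}\big]\le\kappa\,W_i^{l-1}.$$

Using this in (2.7) for $l=L,L-1,\dots,1$, we obtain

$$\mathbb P[\mathcal E]\le(d\kappa)^L. \tag{2.9}$$

It remains to find the limit of $\kappa$. For each $N$, take a triple $(l,A,i)$ attaining the maximum in (2.8), and list $A$ with $i$ first. The vectors $(Y_j^\mu)_{j\in A}$ have covariance tending to the identity, and (2.3) bounds their fourth moments. By (a), $(Z_j^l)_{j\in A}$ converges in law to $(g_1,\dots,g_d)$.

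The integrand in (2.8) is continuous except at ties, which have Gaussian probability zero. Its second moment is at most $e^{2\lambda\theta+4\lambda^2}$, by (2.3) and $|B_l|\le2m/L$. So (b) and symmetry give

$$d\kappa\longrightarrow d\,\mathbb E\big[f(g_1)\mathbf 1\{g_1=\min_jg_j\}\big]=\mathbb Ef(\min_jg_j).$$

By (2.6) and (2.9), $\mathbb P[\mathcal E]\le d^{-KL}\le(d/n)^K$ for large $N$. $\diamondsuit$

**Remark:** When we apply the lemma to a conditional law, we take for each $N$ the worst of the finitely many admissible values of the conditioning variables. The resulting bound is then uniform in those values.

The hypothesis of (ii) forces $\gamma<2$. Take $n=N$, $m=M-1$ and $c=2-\gamma/2$. The lemma applies by (2.3) and (2.4), and $N-1\le cm\ln n$ for large $N$. If $T\xi^\nu=\xi^\nu$, then (2.2) gives $\min_iS_i\ge-\sqrt{N-1}$, so $\mathcal E$ occurs. This proves (1.3). $\diamondsuit$

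**Proof of Theorem 2:** Condition on $\xi^1$ and $\sigma$, and use (2.1) with $\nu=1$. The coefficients $\xi_i^1\sigma_j$ are again fixed signs, so (2.3) and (2.4) still hold. In place of (2.2) we have, uniformly in $i$,

$$\frac{\xi_i^1h_i(\sigma)}{\sqrt{N-1}}=\frac{N\rho_N-\xi_i^1\sigma_i}{\sqrt{N-1}}+S_i=(\rho+o(1))\sqrt N+S_i. \tag{2.10}$$

In case (i), (2.5) bounds the probability of an error by

$$Ne^{-(\rho^2+o(1))N/(2M)}\le N^{-\gamma/2+o(1)}.$$

In case (ii), take $n=N$, $m=M-1$ and $c=2-\gamma/2$ as before. For large $N$ the signal term in (2.10) is at most $\sqrt{cm\ln n}$. Thus $T\sigma=\xi^1$ implies $\mathcal E$, and the lemma gives the claim. $\diamondsuit$

**Proof of Theorem 3:** We test only the first $r=\lfloor N/\ln^3N\rfloor$ patterns, noting that $r=o(M)$. Write $Y_{i,\nu}^\mu$ for the variable in (2.1) with $\sigma=\xi^\nu$. For $\nu\le r$, the noise in (2.2) equals $R_{i,\nu}+S_{i,\nu}$, where

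$$R_{i,\nu}=\sum_{\mu\le r,\ \mu\neq\nu}Y_{i,\nu}^\mu,\qquad S_{i,\nu}=\sum_{r<\mu\le M}Y_{i,\nu}^\mu.$$

Put $\epsilon=(\ln N)^{-1/2}$. Let $\mathcal G$ be the event that, for all $i\le N$ and all distinct $\nu,\nu'\le r$,

$$R_{i,\nu}\le\epsilon\sqrt N\qquad\text{and}\qquad\Big|\sum_j\xi_j^\nu\xi_j^{\nu'}\Big|\le\epsilon N.$$

This event depends only on $\xi^1,\dots,\xi^r$. By (2.5),

$$\mathbb P[\mathcal G^c]\le Nr\,e^{-(\ln N)^2/2}+2r^2e^{-N/(2\ln N)}=O(N^{-K}). \tag{2.11}$$

Condition on values of $\xi^1,\dots,\xi^r$ in $\mathcal G$. The $m=M-r$ vectors $(Y_{i,\nu}^\mu)_{i\le N,\,\nu\le r}$, $\mu>r$, are then i.i.d. in dimension $n=Nr$ and satisfy (2.3). Two coordinates with different sites have covariance $\pm1/(N-1)$, by the argument for (2.4). Two coordinates $(i,\nu)$ and $(i,\nu')$ with $\nu\neq\nu'$ have covariance of modulus

$$\frac1{N-1}\Big|\sum_{j\neq i}\xi_j^\nu\xi_j^{\nu'}\Big|\le\frac{\epsilon N+1}{N-1}\to0.$$

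Also $m/\ln n\to\infty$, so the lemma applies.

The hypothesis forces $\gamma<4$, and we take $c=2-\gamma/4$. Then $cm\ln n\sim(4-\gamma/2)M\ln N$, so $cm\ln n\ge(1+\epsilon)^2N$ for large $N$. If all patterns are fixed points, (2.2) gives

$$\min_{i,\nu}S_{i,\nu}\ge-(1+\epsilon)\sqrt N\ge-\sqrt{cm\ln n}.$$

By the lemma this has conditional probability $O(N^{-K})$. Adding (2.11) proves (1.4). $\diamondsuit$
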